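# Which derivatives of (log) densities can be estimated directly?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of a derivative of a transformation of one or more densities when only that derivative is assumed to be smooth. For every analytic transformation without critical points and every system of derivatives of a given order, there are just two possibilities. Either the classical optimal rate is attained, in the interior and at the boundary of the support, or no estimator is uniformly consistent. We give an algebraic criterion that decides between them. Affine transformations admit all derivatives. Logarithms admit the derivatives that overlook no roughness other than that of the marginals of disjoint groups of variables. Other transformations with flat level sets, such as reciprocals and propensity scores, admit only elliptic systems, and the remaining transformations admit none. In every feasible case a local method of moments estimator is rate optimal and asymptotically normal uniformly over the model. At Lebesgue points its limit variance is the same as for a smooth density.

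## 1 Introduction

We determine when a derivative of a (log) density, or of a related object, can be estimated without smoothness assumptions on the density itself. The question is prompted by Pinkse and Schurter (2020), who reverse the customary order of estimation. They use integration by parts to estimate derivatives of $L=\log f$ and only afterwards recover $f$. With scalar data the reversal cannot weaken the assumptions, since $L'$ determines $L$ up to a constant. With vector data it might. Smoothness of $\partial_1\partial_2L$, which measures complementarity in matching models and affiliation in auctions, places no restriction on the marginal densities. One would like to estimate it without restricting them.

Specifically, let $f$ be a vector of densities on $\mathbb R^d$, let $T$ be a scalar transformation, and let $P(\partial)$ be a vector of derivatives of order $k$. The object of interest is $\theta=P(\partial)T(f)$. We assume that $\theta$ has $s$ derivatives and that $f$ is locally bounded away from zero and infinity. We say that $\theta$ is *directly estimable* if it has a uniformly consistent estimator under these assumptions alone. Our main result is the following classification.

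| Transformation $T$ | Examples | $\theta$ is directly estimable |
|---|---|---|
| affine | $f$, $f_1-f_2$ | for every $P$ |
| log-affine | $\log f$ | if and only if $P$ is marginal |
| any other with flat level sets | $1/f$, $\sqrt f$, propensity score, log odds | if and only if $P$ is elliptic |
| all others | conditional treatment effect | for no $P$ |

Roughly, $P$ is marginal if the only rough functions that it annihilates are sums of functions of disjoint groups of variables. Every directly estimable object can be estimated at the rate $n^{-s/(2s+2k+d)}$. This is the optimal rate for a density with $s+k$ derivatives (Stone, 1980), although here the density need not be continuous. No intermediate rates occur.

For instance, let $d\ge2$ and consider a single partial derivative of $\log f$ of positive order. It is directly estimable if and only if it is of first order, or $d=2$ and it is $\partial_1\partial_2\log f$. The collection of all cross partials of second order is directly estimable in every dimension. For $1/f$, even a single first derivative fails.

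Estimators of log density derivatives that bypass the density go back to Cox (1985) and include Hyvärinen (2005) and Sasaki et al. (2014). The local theory in Pinkse and Schurter (2020), and the multivariate theory in Strähl et al. (2018), assume a smooth density. So does the analysis by Jones (1996) of the local dependence function $\partial_1\partial_2L$ of Holland and Wang (1987). Some entries of the table are known. The first row is ordinary kernel estimation. Local polynomial regression needs no smoothness of the design density (Stone, 1980; Fan, 1992). The closest result is that of Holzmann and Meister (2026), who obtain optimal rates and normality for a smooth ratio of rough densities and for its derivatives, including at the boundary. These are instances of the third row. On the negative side, Robins and Ritov (1997) and Shah and Peters (2020) prove impossibility results for treatment effects and for conditional independence. Our contributions are the second row, the third row for general $T$ and $P$, and the proof that the list is complete.

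Several ingredients are borrowed. Testing a nonlinear expression against rapid oscillations is the method of compensated compactness (Murat, 1978; Tartar, 1979), in which resonance among three waves is a known obstruction (Joly et al., 1995). Convex level sets are Osband's (1985) necessary condition for elicitability; see Gneiting (2011). The special role of the logarithm echoes the characterization of translation invariant means by Nagumo (1930). Suzuki et al. (2009) fit the ratio of a joint density to the product of its marginals by least squares. That ratio is smooth here for the same reason that entropic transport potentials are smooth whatever the marginals (Genevay et al., 2019).

## 2 Estimator

We observe i.i.d. pairs $(\boldsymbol x_i,\boldsymbol y_i)\in\mathbb R^d\times\{1,\dots,p\}$, $i=1,\dots,n$, with joint density $f_y(x)$, and write $f=(f_1,\dots,f_p)$. The case $p=1$ is ordinary density estimation. Let $T$ be real analytic with nowhere vanishing gradient on an open convex set $\mathcal U\subset(0,\infty)^p$. Let $P\ne0$ be a vector of real homogeneous polynomials on $\mathbb R^d$ of common degree $k\ge0$.

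The point of estimation is the origin. Our assumptions concern a known bounded open set $\Omega$ that contains a cone $\{\tau x:0<\tau<1,\ x\in B\}$ for some open ball $B$. Nothing is assumed outside $\Omega$, so the origin can be an interior point, a boundary point or a corner of the support.

Fix $s,M>0$ and a compact set $\mathcal K\subset\mathcal U$ with nonempty interior. For a function on $\Omega$, let $\|\cdot\|_{(s)}$ be the infimum of the Hölder norms of order $s$ of its extensions to $\mathbb R^d$. For integer $s$ this norm requires Lipschitz derivatives of order $s-1$. The model is
$$
\mathcal F=\bigl\{f:\ f\in\mathcal K\text{ a.e. on }\Omega,\ \ \|\theta_f\|_{(s)}\le M\bigr\},\qquad \theta_f=P(\partial)T(f).
$$
Derivatives are taken in the sense of distributions on $\Omega$, and $\theta_f(0)$ is defined by continuity. We assume $|\Omega|\max_{z\in\mathcal K}\sum_yz_y<1$, so that the total mass constraint does not bind on $\Omega$. If $k=0$ we take $M>|P|\max_{\mathcal K}|T|$, so that densities constant on $\Omega$ qualify.

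**Definition 1.** $T$ is *affine* if $T(z)=\alpha_0+\alpha\cdot z$. It is *log-affine* if it is a constant multiple of $\log(\alpha_0+\alpha\cdot z)$; we absorb the constant into $P$. It is *flat* if each of its level sets is the intersection of $\mathcal U$ with a hyperplane.

**Definition 2.** Let $V=\{\xi\in\mathbb R^d\setminus\{0\}:P(\xi)=0\}$. The system $P$ is *elliptic* if $V$ is empty. It is *marginal* if there are $m\ge0$ nonzero subspaces $V_1,\dots,V_m$, whose sum is direct, such that
$$
V=\bigcup_{j=1}^mV_j\setminus\{0\},\qquad \ker P'(\xi)=V_j\quad\text{for all }\xi\in V_j\setminus\{0\},
$$
where $P'$ is the Jacobian matrix.

Elliptic systems are marginal with $m=0$. We construct estimators in three cases:

- **(a)** $T$ is affine;
- **(b)** $T$ is log-affine and $P$ is marginal;
- **(c)** $T$ is flat and $P$ is elliptic.

Log-affine transformations are flat, so in case (b) we may suppose $m\ge1$. After a volume preserving linear change of variables, the $V_j$ are then spanned by disjoint blocks $B_1,\dots,B_m$ of coordinates. Some coordinates may belong to no block. We write $t_{(j)}$ for the coordinates of $t$ in $B_j$ and $t_{(-j)}$ for all the others.

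Let $W=[0,1]^d$ and let $W'$ be a bounded open cube containing $W$. Choose $t_0$ such that $h(W'-t_0)\subset\Omega$ for all small bandwidths $h$, which the cone condition permits. At an interior point, $t_0$ can be the center of $W$. Put
$$
z(t)=f\{h(t-t_0)\},\qquad u=T(z),\qquad N=nh^d,\qquad \hat\mu=\frac1N\sum_{i:\,\boldsymbol t_i\in W}\mathrm e_{\boldsymbol y_i}\,\delta_{\boldsymbol t_i},
$$
where $\boldsymbol t_i=t_0+\boldsymbol x_i/h$ and $\mathrm e_y$ is a unit vector. The vector measure $\hat\mu$ has mean $\mu=z\,dt$. Integrals are over $W$ unless indicated otherwise.

Let $\varphi$ be a smooth function on $W$ whose derivatives of order less than $k$ vanish on $\partial W$, and such that $\int\varphi g=g(t_0)$ for all polynomials $g$ of degree less than $s$. A suitable polynomial multiple of $\prod_l\{t_l(1-t_l)\}^k$ will do. With $w=(-1)^kP(\partial)\varphi$, integration by parts gives
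$$
\frac1{h^k}\int wu=\theta_h:=\int\varphi(t)\,\theta_f\{h(t-t_0)\}\,dt=\theta_f(0)+O(h^s). \tag{1}
$$
For rough $u$ this is justified by mollification. In case (b), $P$ vanishes on $V_j$, so each of its monomials contains a variable outside $B_j$. The same computation therefore gives
$$
\int w(t)\,g(t_{(j)})\,dt=0\quad\text{for every bounded }g. \tag{2}
$$

In case (a) we use the sample analog of (1), namely $\hat\theta=h^{-k}\int w\,(\alpha_0\,dt+\alpha\cdot d\hat\mu)$. In the other cases we first estimate an auxiliary function $r$ that satisfies a moment condition.

In case (b), let $q=\alpha_0+\alpha\cdot z=e^u$. Define its marginals *within the window* by $q_j=\int q\,dt_{(-j)}$, and put
$$
\pi=\prod_{j=1}^mq_j,\qquad r=q/\pi,\qquad \Lambda=\log .
$$
Division by $\pi$ removes the roughness of $q$, and by (2) it leaves the integral in (1) unchanged. Let $\hat q=\alpha_0\,dt+\alpha\cdot\hat\mu$. Let $\hat\pi$ be the product of its marginals $\hat q_j$ and of Lebesgue measure on the coordinates outside the blocks. Set $\nu=(q,\pi)$, $\hat\nu=(\hat q,\hat\pi)$ and $A(\tau)=(1,-\tau)$.

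In case (c), write the level set $\{T=\tau\}$ as $\{z\in\mathcal U:a(\tau)\cdot z=b(\tau)\}$, where $a(\tau)$ is the unit normal $\nabla T/|\nabla T|$. Set $r=u$, $\Lambda(\tau)=\tau$, $\nu=(z,1)$, $\hat\nu=(\hat\mu,dt)$ and $A=(a,-b)$.

In both cases $A(r)\cdot\nu=0$ and $h^{-k}\int w\Lambda(r)=\theta_h$. As $f$ ranges over $\mathcal F$, the values of $r$ stay in a compact subset of $(0,\infty)$ in case (b) and of $T(\mathcal U)$ in case (c). Let $\mathcal I$ be a compact interval in the same open set that contains this subset in its interior.

Let $\mathcal P_D$ be the space of polynomials of degree less than $D$ in each variable, with $D\asymp N^{1/(30d^2)}$. This exponent is chosen for convenience. Let $\hat r\in\mathcal P_D$, with $\hat r(W)\subset\mathcal I$, solve the moment equations
$$
\int g\,A(\hat r)\cdot d\hat\nu=0\quad\text{for all }g\in\mathcal P_D. \tag{3}
$$
Our estimator is
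$$
\hat\theta=\frac1{h^k}\int w\,\Lambda(\hat r). \tag{4}
$$
If there are several solutions we take any measurable choice, and if there is none we set $\hat\theta=0$. In case (b) the system (3) is linear.

**Example 1.** Let $p=1$, $d=2$ and $\theta_f=\partial_1\partial_2\log f$. Put $\beta(\tau)=(1,\tau,\dots,\tau^{D-1})^\top$ and $\hat G_j=N^{-1}\sum_i\beta(\boldsymbol t_{ij})\beta(\boldsymbol t_{ij})^\top$, where sums run over the observations in the window. Then
$$
\hat r(t)=\beta(t_1)^\top\hat G_1^{-1}\Bigl\{\frac1N\sum_i\beta(\boldsymbol t_{i1})\beta(\boldsymbol t_{i2})^\top\Bigr\}\hat G_2^{-1}\beta(t_2).
$$
For a centered window and $s\le2$, one can use $w(t)=36(1-2t_1)(1-2t_2)$. □

## 3 Limit results

### 3.1 Rates

Our first theorem says that cases (a)–(c) are the only ones in which direct estimation is possible.

**Theorem 1.**

(i) *If (a), (b) or (c) holds, then*
$$
\inf_{\tilde\theta}\sup_{f\in\mathcal F}\mathbb E_f|\tilde\theta-\theta_f(0)|\asymp n^{-s/(2s+2k+d)},
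$$
*and $\hat\theta$ attains this rate with $h\asymp n^{-1/(2s+2k+d)}$.*

(ii) *Otherwise there is a $\kappa>0$ such that, for every $n$ and every estimator $\tilde\theta$,*
$$
\sup_{f\in\mathcal F}\mathbb E_f\min\{|\tilde\theta-\theta_f(0)|,1\}\ge\kappa .
$$
*Moreover, for every sequence of estimators $\tilde\theta_n$ and every positive sequence $a_n\to0$, there is a fixed $f\in\mathcal F$, continuous on $\Omega$, such that*
$$
\limsup_{n\to\infty}\ a_n^{-1}\,\mathbb E_f\min\{|\tilde\theta_n-\theta_f(0)|,1\}=\infty. \qquad\square
$$

The criterion does not involve $s$. In the infeasible cases, no amount of Hölder smoothness of the target compensates for roughness of the density.

**Example 2.** Suppose $P$ has one component and $d\ge2$. Then $\ker P'(\xi)$ has dimension at least $d-1$, so each $V_j$ must be a hyperplane. Hence $P$ is marginal if and only if it is an elliptic polynomial multiplied by one of the following: a constant, one linear form, or, when $d=2$, two independent linear forms. Applied to monomials, this gives the statement about single partial derivatives in the introduction. The Laplacian of $\log f$ is directly estimable in every dimension. The wave operator applied to $\log f$ is directly estimable for $d=2$ but not for $d\ge3$. □

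### 3.2 Distribution

Fix a nonzero component of $P$, and let $\hat\theta,\theta_f,\theta_h,w$ now denote the corresponding scalars.

**Theorem 2.** *Suppose that (a), (b) or (c) holds, that $h\to0$ and that $nh^d\to\infty$.*

(i) *If $nh^{2s+2k+d}\to0$, then there are numbers $\sigma_n(f)$, bounded away from zero and infinity uniformly over $\mathcal F$ for large $n$, such that*
$$
\sqrt{nh^{d+2k}}\ \frac{\hat\theta-\theta_f(0)}{\sigma_n(f)}\ \xrightarrow{d}\ \mathcal N(0,1)\quad\text{uniformly in }f\in\mathcal F.
$$

(ii) *Let $nh^{2s+2k+d}=O(1)$, and fix $f\in\mathcal F$ such that $z$ converges in $L^2(W)$ to a constant $z^*$ as $h\to0$. Then*
$$
\sqrt{nh^{d+2k}}\,(\hat\theta-\theta_h)\ \xrightarrow{d}\ \mathcal N\Bigl(0,\ \sum_{y=1}^pz^*_y\{\partial_yT(z^*)\}^2\int w^2\Bigr). \qquad\square
$$

By Lebesgue's differentiation theorem, the condition in part (ii) holds at almost every interior point of estimation, however rough $f$ is. It also holds at boundary points where $f$ has a limit from within $\Omega$.

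Part (i) yields confidence intervals without variance estimation. Split the sample into a fixed number of equal groups, compute $\hat\theta$ in each, and form Student's interval, as in Ibragimov and Müller (2010). Its coverage converges to the nominal level uniformly over $\mathcal F$.

## 4 Asymptotic comparisons

### 4.1 Rough and smooth densities

The variance in Theorem 2(ii) is the one that the delta method gives for a kernel estimator when $f$ is smooth. The bias $\theta_h-\theta_f(0)$ involves the target alone. For $d=k=p=1$, $T=\log$ and $\varphi(t)=6t(1-t)$, the variance is $12/f(0)$. This agrees with the local linear case in Pinkse and Schurter (2020) when $h$ is read as the length of their window. In Example 1 the variance is $144/f(0)$ at every Lebesgue point, whether the marginals are analytic or nowhere continuous.

### 4.2 Interior and boundary

The rate is the same at the boundary as in the interior, but a Taylor expansion of fixed order would not show this. Suppose that $P(\partial)$ is the Laplacian and $\Omega$ is a half disk centered at the origin. Then $\log f$ may contain a multiple of the polar angle, which is bounded and harmonic. It looks the same in every window, so shrinking $h$ does not bring it closer to a polynomial. This is why $D$ grows. The integration in (4) keeps the growing degree from inflating the variance.

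## 5 Applications

### 5.1 Matching

In the model of Choo and Siow (2006), extended to continuous types by Dupuy and Galichon (2014), the log density of matches is a multiple of the match surplus plus a function of each partner's type. Complementarities are thus proportional to the matrix of derivatives $\partial_l\partial_{l'}\log f$, where $l$ indexes one partner's characteristics and $l'$ the other's. This system is marginal, with one block for each partner. A smooth surplus therefore suffices for rate optimal estimation and uniform inference. The type densities may have any number of jumps at unknown locations.

### 5.2 Auctions

Affiliation requires $\partial_l\partial_{l'}\log f\ge0$ for all $l\ne l'$ (Milgrom and Weber, 1982). The system $(\xi_l\xi_{l'})_{l<l'}$ is marginal, with the coordinate axes as the $V_j$. These derivatives are hence jointly directly estimable for any number of bidders.

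Now add a continuous auction covariate, and assume only that the cross partials among bids are smooth. Each zero subspace then contains the covariate axis, so the sum is not direct and estimation is impossible. This is an estimation counterpart of the result of Shah and Peters (2020).

### 5.3 Treatment effects

The propensity score $f_2/(f_1+f_2)$, its reciprocal and its log odds are flat. They are neither affine nor log-affine, since their level sets are not parallel. Their levels, gradients and Laplacians are directly estimable, but for $d\ge2$ the marginal effect of one regressor is not.

With a binary outcome and an unconfounded binary treatment, the conditional treatment effect is $f_1/(f_1+f_2)-f_3/(f_3+f_4)$. This transformation is not flat. Neither the effect nor any system of its derivatives is directly estimable, in line with Robins and Ritov (1997).

### 5.4 Curvature and cohort effects

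For $d\ge2$, the conditional score $\partial_1\log f$ is directly estimable and the curvature $\partial_1^2\log f$ is not. The two systems have the same zeros, but the second violates the condition on $P'$. A rapidly varying conditional location is mistaken for dispersion, as in Neyman and Scott (1948).

For $d=2$, the derivative $\partial_1\partial_2(\partial_1+\partial_2)\log f$ measures departures from a multiplicative age–period–cohort model. Its zeros form three lines in the plane, whose sum is not direct. Any two of the three effects can be left rough, but not all three.

## 6 Conclusion

Estimating a derivative before the density can remove the need for a smooth density, and Theorem 1 lists the cases in which it does. Among nonlinear transformations, only the logarithm tolerates roughness of the transformed density itself, and then only the roughness of marginals.

The classification concerns pointwise transformations, constant coefficient derivatives of a common order, and densities that are locally bounded away from zero. We have not studied bandwidth selection or finite sample performance. Nor have we determined the rates in the infeasible cases when some auxiliary smoothness of $f$ is assumed.

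## A Proofs

### A.1 Definitions

In A.1–A.3 we assume (b) or (c), unless stated otherwise, and that $h\to0$, $N\to\infty$ and $Nh^{2s+2k}=O(1)$. Constants $C$ and order symbols are uniform over $\mathcal F$, and $n$ is large. We write $\|\cdot\|$ for the norm of $L^2(W)$ and $\|\cdot\|_*$ for that of $C^{d^2}(W)$. A function is *uniformly smooth* if each of its derivatives, including that of order zero, is bounded on $W$ uniformly in $f$ and $h$. Put
$$
\epsilon_n=h^{s+k}+N^{-1}=O(N^{-1/2}),\qquad \Gamma=D^{3d^2}=O(N^{1/10}).
$$

For $g\in\mathcal P_D$, expansion in Legendre polynomials gives $\|g\|_\infty\le D^d\|g\|$, and Markov's inequality for polynomials gives $\|\partial_lg\|_\infty\le2D^2\|g\|_\infty$. The function $A$ is smooth by Lemma 1 below. Hence the chain and product rules show that, for $g,\rho,\rho'\in\mathcal P_D$ with $\rho$ and $\rho'$ taking values in $\mathcal I$,
$$
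\|gA(\rho)\|_*\le C\Gamma\|g\|,\qquad \|g\{A(\rho)-A(\rho')\}\|_*\le C\Gamma^2\|g\|\,\|\rho-\rho'\|. \tag{5}
$$

**Lemma 1.** *$A$ is smooth, and for $\tau\in\mathcal I$,*
$$
A(\tau)\cdot\nu(t)=\{r(t)-\tau\}J(\tau,t),\qquad 1/C\le J\le C,\qquad|\partial_\tau J|\le C .
$$
*The function $J_0(t)=J\{r(t),t\}$ equals $\pi$ in case (b) and $1/|\nabla T(z)|$ in case (c).*

**Proof.** In case (b), take $J=\pi$. In case (c), $a$ and $b$ are smooth because they can be evaluated along any local smooth curve $\tau\mapsto z_\tau$ with $T(z_\tau)=\tau$. On $T(\mathcal U)\times\mathcal U$, the function $a(\tau)\cdot z-b(\tau)$ vanishes exactly when $T(z)=\tau$. By Taylor's formula in $\tau$, it equals $\{T(z)-\tau\}\mathcal J(\tau,z)$ with $\mathcal J$ smooth.

Where $T(z)\ne\tau$ we have $\mathcal J\neq0$. Where $T(z)=\tau$, differentiation in $z$ gives $\mathcal J=1/|\nabla T(z)|$. By connectedness, $\mathcal J>0$ everywhere. Take $J(\tau,t)=\mathcal J\{\tau,z(t)\}$ and use the compactness of $\mathcal I\times\mathcal K$. □

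### A.2 Bias

Let $\mathcal S$ consist of the singletons $\{l\}$ with $l$ in no block, and of the pairs $\{l,l'\}$ with $l$ and $l'$ in different blocks. In case (c) there are no blocks. Write $\xi^S=\prod_{l\in S}\xi_l$ and $\partial_S=\prod_{l\in S}\partial_l$. The next lemma is a real analog of the Nullstellensatz argument in Smith (1970).

**Lemma 2.** *Let $P$ be marginal and $k\ge1$. There are a homogeneous polynomial $E$, positive on $\mathbb R^d\setminus\{0\}$, and vectors $Q_S$ of homogeneous polynomials of degree at most $\deg E$, such that $E\xi^S=Q_S\cdot P$ for all $S\in\mathcal S$.*

**Proof.** Let $\mathfrak a$ be the ideal of real polynomials $F$ such that every $F\xi^S$ lies in the ideal generated by the components of $P$. We claim that each $\xi^*\ne0$ admits a homogeneous $F\in\mathfrak a$ with $F(\xi^*)\ne0$. If $\xi^*\notin V$, take a component of $P$.

If $\xi^*\in V_j$, write $P(\xi)=H(\xi)\xi_{(-j)}$, where $H$ is a matrix of homogeneous polynomials of degree $k-1$. This is possible because $P$ vanishes on $V_j$. Then $P'(\xi^*)\eta=H(\xi^*)\eta_{(-j)}$, so Definition 2 says that $H(\xi^*)$ has full column rank. Let $F$ be a maximal minor of $H$ that is nonzero at $\xi^*$. By Cramer's rule, $F\xi_l$ lies in the ideal generated by $P$ for every $l\notin B_j$. Each $S\in\mathcal S$ contains such an $l$, which proves the claim.

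By compactness, finitely many such $F_i$ have no common zero on the unit sphere. For an integer $e>\max_i\deg F_i$, take $E=\sum_iF_i^2|\xi|^{2(e-\deg F_i)}\in\mathfrak a$. Comparing homogeneous parts, we can choose $Q_S$ of degree $\deg E+|S|-k$. It remains to check that $|S|\le k$. If $k=1$, then $V\cup\{0\}$ is a subspace, so $m\le1$ and $\mathcal S$ contains no pairs. □

**Lemma 3.** *On $W$ we can write $u=\sum_{j=1}^mu_j(t_{(j)})+\Phi+R$, where $|u_j|\le C$, the function $\Phi$ is uniformly smooth, and $\|R\|\le Ch^{s+k}$.*

**Proof.** On $W'$ we have $P(\partial)u=h^k\theta_f\{h(t-t_0)\}=H+e$. Here $H$ is a Taylor polynomial with bounded coefficients and $|e|\le Ch^{s+k}$. For $k=0$ this is the assertion, so let $k\ge1$.

Extend $e$ by zero outside $W'$. Split it as $e_0+e_1$, where the Fourier transform of $e_0$ is supported in $\{|\xi|\le1\}$ and that of $e_1$ in $\{|\xi|\ge1\}$. All derivatives of $e_0$ are uniformly bounded. Define $R_S$ by applying the Fourier multiplier $Q_S(i\xi)/E(i\xi)$ to $e_1$. By Lemma 2 the multiplier is bounded on $\{|\xi|\ge1\}$, so $\|R_S\|_{L^2(\mathbb R^d)}\le Ch^{s+k}$.

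The distribution $F_S=\partial_Su-R_S$ is bounded in $H^{-2}(W')$, because $u$ is bounded. On $W'$ it satisfies
$$
E(\partial)F_S=Q_S(\partial)\cdot(H+e_0).
$$
Interior elliptic regularity states that a distribution is smooth wherever its image under $E(\partial)$ is smooth (Hörmander, 1983, Corollary 8.3.2). By the closed graph theorem, each derivative of $F_S$ on $W$ is then bounded in terms of $\|F_S\|_{H^{-2}(W')}$ and finitely many derivatives of $E(\partial)F_S$. So $F_S$ is uniformly smooth.

It remains to integrate. Let $\mathsf M_l$ average over $t_l\in[0,1]$. Let $\mathsf K_l$ act on the same variable by
$$
\mathsf K_lg(t_l)=\int_0^1\{\tau-\mathbb 1(\tau>t_l)\}\,g(\tau)\,d\tau .
$$
Both operators are bounded on $L^2(W)$ and preserve uniform smoothness. Operators on different variables commute, and $\mathsf K_l\partial_l=I-\mathsf M_l$. Expand $u=\sum_{U\subset\{1,\dots,d\}}u^U$, where
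$$
u^U=\prod_{l\in U}(I-\mathsf M_l)\prod_{l\notin U}\mathsf M_l\,u .
$$
The term $u^\emptyset$ is a bounded constant, which we assign to $\Phi$. The terms with $\emptyset\ne U\subset B_j$ are bounded functions of $t_{(j)}$, and their sum is $u_j$. Every other $U$ contains some $S\in\mathcal S$, and then
$$
u^U=\prod_{l\in U\setminus S}(I-\mathsf M_l)\prod_{l\notin U}\mathsf M_l\prod_{l\in S}\mathsf K_l\,(F_S+R_S).
$$
This identity holds by mollification, since $\partial_Su\in L^2_{\rm loc}(W')$. Assign the part containing $F_S$ to $\Phi$ and the part containing $R_S$ to $R$. □

**Lemma 4.** *There are a uniformly smooth $r^\circ$ and an $r_D\in\mathcal P_D$ such that $\|r-r^\circ\|+\|r-r_D\|\le C\epsilon_n$. The values of $r_D$ on $W$ lie in $\mathcal I$, at distance at least $1/C$ from its endpoints.*

**Proof.** In case (c), take $r^\circ=\Phi$. In case (b), let $q^\circ=\exp(\Phi+\sum_ju_j)$, and form $r^\circ$ from $q^\circ$ as $r$ was formed from $q$. Both $q$ and $q^\circ$ are bounded away from zero and infinity, and $\|q-q^\circ\|\le Ch^{s+k}$. The same is true of their marginals, so $\|r-r^\circ\|\le Ch^{s+k}$. The rough factors cancel:
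$$
r^\circ=e^{\Phi}\Big/\prod_{j=1}^m\int\exp\Bigl(\Phi+\sum_{i\ne j}u_i\Bigr)dt_{(-j)} .
$$
The $j$-th integral depends on $t_{(j)}$ only through $\Phi$. It is therefore uniformly smooth and bounded away from zero, so $r^\circ$ is uniformly smooth.

By Jackson's theorem, a uniformly smooth function is within $O(D^{-\ell})$ of $\mathcal P_D$ in supremum norm for every fixed $\ell$. Taking $\ell=30d^2$ gives $r_D$ with $\|r^\circ-r_D\|_\infty\le C/N$.

Finally, consider the distance from $r^\circ(t)$ to the compact set of possible values of $r$. It is uniformly Lipschitz in $t$ and tends to zero in $L^2$, so it tends to zero uniformly. This proves the last claim. □

### A.3 Distribution

Let $\Delta$ be the supremum of $|\int G\cdot d(\hat\mu-\mu)|$ over smooth $G$ with $\|G\|_{C^d(W)}\le1$. In case (b), define
$$
\Pi_jg=\int g\prod_{i\ne j}q_i\,dt_{(-j)},\qquad \mathcal L(G_1,G_2)=\alpha\Bigl(G_1+\sum_j\Pi_jG_2\Bigr).
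$$
In case (c), let $\mathcal LG$ consist of the first $p$ components of $G$. In both cases $\mathcal L$ is uniformly bounded on $L^2$ and on $L^\infty$.

**Lemma 5.** *We have $\mathbb E\Delta^2\le C/N$. If $\Delta\le1$, then for all smooth $G$,*
$$
\Bigl|\int G\cdot d(\hat\nu-\nu)\Bigr|\le C\Delta\|G\|_*,\qquad
\int G\cdot d(\hat\nu-\nu)=\int\mathcal LG\cdot d(\hat\mu-\mu)+O(\Delta^2\|G\|_*).
$$

**Proof.** Extend a function in the unit ball of $C^d(W)$ to a periodic function on a larger cube, with $C^d$ norm at most $C$. Its Fourier coefficients $G_\ell$ satisfy $\sum_\ell(1+|\ell|)^{2d}|G_\ell|^2\le C$. Each Fourier coefficient of $\hat\mu-\mu$ has second moment at most $C/N$. Since $\sum_{\ell\in\mathbb Z^d}(1+|\ell|)^{-2d}<\infty$, the Cauchy–Schwarz inequality gives the first claim.

The remaining claims are immediate except for the component $\hat\pi-\pi$. Substitute $\hat q_j=q_j+(\hat q_j-q_j)$ in the product $\hat\pi$ and expand. Integration against one factor $\hat q_j-q_j$ maps $C^{\ell+d}$ to $C^\ell$ in the remaining variables, with norm at most $C\Delta$. There are at most $d$ factors, so a term with $i$ differences is $O(\Delta^i\|G\|_*)$. The terms with one difference sum to $\sum_j\int\Pi_jG_2\,d(\hat q-q)$. □

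From now on $w$ is a single component. Let $\omega=w\Lambda'(r)/J_0$, let $\omega_D$ be its orthogonal projection onto $\mathcal P_D$ in $L^2(J_0\,dt)$, and put
$$
\psi=\mathcal L\{\omega_DA(r_D)\}.
$$
Since $\omega$ is bounded, $\|\omega_D\|+\|\psi\|\le C$ and $\|\omega_D\|_\infty+\|\psi\|_\infty\le C\Gamma$. The next proof uses the projection argument familiar from series estimation (Newey, 1994).

**Lemma 6.** *The event $\mathcal E=\{\Delta\le N^{-1/4}\}$ has probability at least $1-CN^{-1/2}$. On $\mathcal E$, equation (3) has a solution with values in $\mathcal I$, and every such solution satisfies*
$$
h^k(\hat\theta-\theta_h)=\int\psi\cdot d(\hat\mu-\mu)+O\bigl\{\epsilon_n\|\omega-\omega_D\|+\Gamma^3(\Delta^2+\epsilon_n^2)\bigr\}. \tag{6}
$$

**Proof.** The probability bound follows from Lemma 5 and Chebyshev's inequality. Write $Z(\rho,g)=\int gA(\rho)\cdot d(\hat\nu-\nu)$. If $\rho=r_D+g\in\mathcal P_D$ has values in $\mathcal I$, then Lemmas 1, 4 and 5 and the bounds (5) give
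$$
-\int gA(\rho)\cdot d\hat\nu=\int g(\rho-r)J(\rho,\cdot)-Z(\rho,g)\ \ge\ \|g\|^2/C-C\|g\|(\epsilon_n+\Gamma\Delta). \tag{7}
$$

On the ball $\|g\|\le N^{-1/8}$ in $\mathcal P_D$ we have $\|g\|_\infty=o(1)$, so $r_D+g$ has values in $\mathcal I$. On the boundary of this ball the right side of (7) is positive, because $\epsilon_n+\Gamma\Delta=O(N^{-3/20})$. By Brouwer's theorem, a continuous vector field that points outward on the boundary of a ball has a zero in the ball. Hence (3) has a solution. For any solution, (7) with $g=\hat r-r_D$ gives
$$
\|\hat r-r_D\|+\|\hat r-r\|\le C(\epsilon_n+\Gamma\Delta). \tag{8}
$$

By Taylor's theorem and the orthogonality of $\omega-\omega_D$ to $\hat r-r_D$,
$$
\begin{aligned}
h^k(\hat\theta-\theta_h)&=\int w\{\Lambda(\hat r)-\Lambda(r)\}\\
&=\int\omega_D(\hat r-r)J_0+\int(\omega-\omega_D)(r_D-r)J_0+O(\|\hat r-r\|^2).
\end{aligned}
$$
The second integral is $O(\epsilon_n\|\omega-\omega_D\|)$. For the first, (3) with $g=\omega_D$ and Lemma 1 yield
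$$
\int\omega_D(\hat r-r)J_0=Z(\hat r,\omega_D)+O(\Gamma\|\hat r-r\|^2).
$$
Finally, (5) and Lemma 5 give
$$
\begin{aligned}
Z(\hat r,\omega_D)&=Z(r_D,\omega_D)+O(\Delta\Gamma^2\|\hat r-r_D\|),\\
Z(r_D,\omega_D)&=\int\psi\cdot d(\hat\mu-\mu)+O(\Gamma\Delta^2).
\end{aligned}
$$
Substituting (8) proves (6). □

**Lemma 7.** *Suppose that $w$ corresponds to a nonzero component of $P$. Then $\|\psi\|\ge1/C$. Under the condition of Theorem 2(ii), $\|\omega-\omega_D\|\to0$ and $\psi\to w\nabla T(z^*)$ in $L^2(W)$.*

**Proof.** First, $w\ne0$. Otherwise a nonzero constant coefficient operator would annihilate the extension of $\varphi$ by zero. Taking Fourier transforms would give $\varphi=0$, contrary to $\int\varphi=1$.

In case (c), $|\psi|=|\omega_D|$. Choose a fixed polynomial $g$ with $\int wg\ne0$. For large $n$ we have $\int\omega_DgJ_0=\int wg$, which gives the lower bound.

In case (b), $\omega=w/q$ and $\psi=\alpha\psi^\circ$, where $\psi^\circ=\omega_D-\sum_j\Pi_j(\omega_Dr_D)$. Put $w_j=\Pi_j(wr)$ and $F=r(w-\sum_jw_j)$. Fubini's theorem gives
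$$
\int\psi^\circ wq=\int\omega_D\Bigl(wr-r_D\sum_jw_j\Bigr)\pi=\int\omega_DF\pi+o(1).
$$
Replacing $r$ by $r^\circ$ throughout the definition of $F$ changes it by $o(1)$ in $L^2$ and makes it uniformly smooth. So $F$ is within $o(1)$ of $\mathcal P_D$, and we may replace $\omega_D$ by $\omega$. By (2),
$$
\int\psi^\circ wq=\int w\Bigl(w-\sum_jw_j\Bigr)+o(1)=\int w^2+o(1).
$$
The lower bound follows from the Cauchy–Schwarz inequality.

Now let $z\to z^*$ in $L^2$. The functions $r$, $r_D$ and $J_0$, and in case (b) the $q_j$, are bounded and converge in $L^2$ to constants. Thus $\omega$ converges to a fixed multiple of $w$. Since polynomials are dense, $\|\omega-\omega_D\|\to0$.

In case (c), $\omega\to w|\nabla T(z^*)|$ and $a(r_D)\to\nabla T(z^*)/|\nabla T(z^*)|$. In case (b), $\alpha\omega\to w\nabla T(z^*)$, while $\Pi_j(\omega_Dr_D)$ converges to a multiple of $\int w\,dt_{(-j)}$, which is zero by (2). In both cases $\psi$ has the stated limit. □

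**Proof of Theorem 2.** In case (a), expansion (6) holds with $\psi=w\alpha$ and no remainder, and $w\ne0$ as in Lemma 7. In all three cases, $\sqrt N\int\psi\cdot d(\hat\mu-\mu)$ is a sum of $n$ centered i.i.d. terms, each bounded by $C\Gamma/\sqrt N=o(1)$. Its variance is
$$
\sigma_n^2(f)=\sum_y\int\psi_y^2z_y-h^d\Bigl(\int\psi\cdot z\Bigr)^2,
$$
which lies in $[1/C,C]$ by Lemma 7. The Berry–Esseen theorem gives normality uniformly over $\mathcal F$.

The term $\Gamma^3(\Delta^2+\epsilon_n^2)$ in (6) has expectation $O(N^{-7/10})$. In part (i), both $\epsilon_n$ and $h^k|\theta_h-\theta_f(0)|$ are $o(N^{-1/2})$. In part (ii), Lemma 7 shows that $\epsilon_n\|\omega-\omega_D\|=o(N^{-1/2})$ and gives the limit of $\sigma_n^2(f)$. □

### A.4 Lower bounds

Now $T$ and $P$ are arbitrary. A *chart* is a smooth diffeomorphism $\Psi$ from an open ball $\mathcal G\subset\mathbb R^p$ onto an open subset of $\mathcal K$, such that $T\{\Psi(\gamma)\}=\gamma_1$. Charts exist because $\nabla T\ne0$.

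Let $\mathcal B$ be the completion of the $\mathbb R^p$-valued functions that are smooth near $\bar\Omega$, under the norm
$$
\sup_\Omega|\gamma|+\|P(\partial)\gamma_1\|_{(s)} .
$$
Its elements are continuous functions on $\bar\Omega$. Given a chart, let
$$
\mathcal O_0=\{\gamma\in\mathcal B:\ \gamma(\bar\Omega)\subset\mathcal G,\ \|P(\partial)\gamma_1\|_{(s)}<M\}.
$$
This set is open and contains the constants in $\mathcal G$. For $\gamma\in\mathcal O_0$, let $f_\gamma$ equal $\Psi(\gamma)$ on $\Omega$, and spread the remaining mass uniformly, with label one, over a fixed cube disjoint from $\Omega$. Then $f_\gamma\in\mathcal F$, and its target is $\theta(\gamma)=\{P(\partial)\gamma_1\}(0)$.

Call a nonempty open set $\mathcal O\subset\mathcal O_0$ *unstable* if every open ball in it contains functions $\gamma^{(\lambda)}$, $\lambda=1,2,\dots$, and $\bar\gamma$ with two properties:

- $\Psi(\gamma^{(\lambda)})\to\Psi(\bar\gamma)$ weak-star in $L^\infty(\Omega)$;
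- $\theta(\gamma^{(\lambda)})$ does not depend on $\lambda$ and differs from $\theta(\bar\gamma)$.

We compute weak limits as follows. Let $F(x,\tau)$ be smooth and $2\pi$-periodic in each coordinate of $\tau\in\mathbb R^K$, with Fourier coefficients $F_\ell(x)$. By the Riemann–Lebesgue lemma, as $\lambda\to\infty$,
$$
F(x,\lambda\xi_1\cdot x,\dots,\lambda\xi_K\cdot x)\ \to\sum_{\ell\in\mathbb Z^K:\ \sum_j\ell_j\xi_j=0}F_\ell(x)\quad\text{weak-star.} \tag{9}
$$

**Lemma 8.** *If some chart has an unstable set, then both conclusions of Theorem 1(ii) hold.*

**Proof.** Fix a ball in $\mathcal O$ and take $\gamma^{(\lambda)}$ and $\bar\gamma$ in it. Write $\theta'$ and $\bar\theta$ for the two targets. The densities $f_{\gamma^{(\lambda)}}$ are uniformly bounded, have a common bounded support, and converge weak-star to $f_{\bar\gamma}$. Their $n$-fold products also converge weak-star, as one sees by testing against product functions, whose span is dense in $L^1$. So the expectation of every bounded statistic converges.

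Apply this to $\min\{|\tilde\theta-\theta'|,1\}$ and use the triangle inequality under $f_{\bar\gamma}$. For every $n$ and every $\tilde\theta$, the supremum of the truncated risk over the ball is at least $\frac12\min\{|\theta'-\bar\theta|,1\}$. This proves the first conclusion.

For the second, the truncated risk $\mathcal R_n(\gamma)$ of $\tilde\theta_n$ is continuous on $\mathcal O$. For each integer $i$, the set
$$
\{\gamma\in\mathcal O:\ \mathcal R_n(\gamma)\le ia_n\text{ for all }n\}
$$
is therefore relatively closed. By the preceding paragraph it contains no ball. By Baire's theorem these sets do not cover $\mathcal O$, and any $\gamma$ outside their union gives the required density. □

**Lemma 9.** *Suppose that no chart has an unstable set. Then $T$ is flat. If $P$ is not elliptic, then $T$ is affine or log-affine.*

**Proof.** Fix a chart. For $\gamma\in\mathcal G$ and $e\in\mathbb R^p$, put
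$$
\Xi(\gamma,e)=\nabla T\{\Psi(\gamma)\}\cdot\Psi''(\gamma)[e,e].
$$
Let $\iota=0$, or, if $P$ is not elliptic, let $\iota$ be either $0$ or $1$. We claim that $\Xi$ is constant on $\mathcal G\times\{e:e_1=\iota\}$.

Suppose not. Then at some point $(\gamma^*,e^*)$ of this set, the derivative $\dot\Xi$ of $\Xi$ in some direction $(\dot\gamma,\dot e)$ with $\dot e_1=0$ is nonzero. The set $\mathcal O=\{\gamma\in\mathcal O_0:\dot\Xi(\gamma(0),e^*)\ne0\}$ is open and nonempty. We show that it is unstable.

Take a ball in $\mathcal O$ and a smooth $\gamma$ in that ball. Choose $v$ with $P(v)\ne0$, and put
$$
\Theta(x)=(v\cdot x)^k/k!,\qquad\gamma^\delta=\gamma+\delta\Theta\dot\gamma,\qquad e^\delta=e^*+\delta\Theta\dot e .
$$
All derivatives of $\Theta$ of order less than $k$ vanish at zero, so
$$
\frac{d}{d\delta}\Big|_{\delta=0}\{P(\partial)\,\Xi(\gamma^\delta,e^\delta)\}(0)=\dot\Xi(\gamma(0),e^*)\,P(v)\ne0 .
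$$
We can therefore fix a small $\delta$ such that $\gamma^\delta$ is in the ball and $\{P(\partial)\Xi(\gamma^\delta,e^\delta)\}(0)\ne0$.

Choose $\xi\ne0$, with $\xi\in V$ if $\iota=1$, and set
$$
\gamma^{(\lambda)}=\gamma^\delta+\varepsilon e^\delta\cos(\lambda\xi\cdot x).
$$
The first coordinate of the perturbation is $\varepsilon\iota\cos(\lambda\xi\cdot x)$, which $P(\partial)$ annihilates. Hence $\theta(\gamma^{(\lambda)})=\theta(\gamma^\delta)$, and $\gamma^{(\lambda)}$ is within $O(\varepsilon)$ of $\gamma^\delta$ in $\mathcal B$, uniformly in $\lambda$. By (9), $\Psi(\gamma^{(\lambda)})$ converges weak-star to
$$
\Psi(\bar\gamma):=\frac1{2\pi}\int_0^{2\pi}\Psi(\gamma^\delta+\varepsilon e^\delta\cos\tau)\,d\tau .
$$
For small $\varepsilon$ this defines a function $\bar\gamma$ that is jointly smooth in $(x,\varepsilon)$ and tends to $\gamma^\delta$ in $\mathcal B$. Taylor expansion in $\varepsilon$ gives
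$$
\bar\gamma_1=\gamma_1^\delta+\tfrac14\varepsilon^2\,\Xi(\gamma^\delta,e^\delta)+O(\varepsilon^3),
$$
and this expansion can be differentiated in $x$. So $\theta(\bar\gamma)\ne\theta(\gamma^\delta)$ for small $\varepsilon>0$. Thus $\mathcal O$ is unstable, a contradiction that proves the claim.

Now differentiate $T\{\Psi(\gamma)\}=\gamma_1$ twice. With $z=\Psi(\gamma)$ and $\eta=\Psi'(\gamma)e$, we get
$$
\nabla T(z)\cdot\eta=e_1,\qquad \Xi(\gamma,e)=-\eta^\top\nabla^2T(z)\,\eta .
$$

For $\iota=0$ the constant value of $\Xi$ is zero, as $e=0$ shows. So $\nabla^2T$ vanishes as a quadratic form on the orthogonal complement of $\nabla T$. This analytic identity holds on an open set and hence on $\mathcal U$. It says that the level sets have zero second fundamental form. Each connected component of a level set is then an open subset of a hyperplane. Being closed in the convex set $\mathcal U$, it is the entire intersection of that hyperplane with $\mathcal U$.

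If $T(z)=T(z')$, Rolle's theorem gives a point between $z$ and $z'$ at which $\nabla T$ is orthogonal to $z'-z$. The component through that point contains the whole segment. Each level set therefore has one component, and $T$ is flat.

For $\iota=1$, let $c$ be the constant value of $\Xi$. Homogeneity and continuity in $\eta$ give $\nabla^2T=-c\,\nabla T\nabla T^\top$ on an open set, and hence on $\mathcal U$. If $c=0$, then $T$ is affine. Otherwise $e^{cT}$ has zero Hessian, so $T$ is log-affine. □

**Lemma 10.** *Suppose that $T$ is log-affine and that no chart has an unstable set. Then $P$ is marginal.*

**Proof.** We may assume that $V\neq\emptyset$, so $k\ge1$. Use a chart of the form
$$
\Psi(\gamma)=\zeta_0+e^{\gamma_1}\zeta_1+\sum_{y\ge2}\gamma_y\zeta_y,
$$
where $\alpha\cdot\zeta_0=-\alpha_0$, $\alpha\cdot\zeta_1=1$, and $\zeta_2,\dots,\zeta_p$ span $\alpha^\perp$.

Suppose there were smooth functions $\chi_\lambda$ and $\bar\chi$ such that
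$$
P(\partial)\chi_\lambda=0,\qquad e^{\chi_\lambda}\to e^{\bar\chi}\ \text{ weak-star},\qquad\{P(\partial)\bar\chi\}(0)\ne0. \tag{10}
$$
Suppose also that they could be chosen arbitrarily small on a neighborhood of $\bar\Omega$: the $\chi_\lambda$ in supremum norm, and $\bar\chi$ together with any fixed number of derivatives. Adding them to $\gamma_1$ would then show that $\mathcal O_0$ is unstable. We construct such functions whenever $P$ is not marginal. Write $e^{\varepsilon\cos\tau}=\sum_{\ell\in\mathbb Z}I_\ell(\varepsilon)e^{i\ell\tau}$, and put $\mathcal N_\xi=\ker P'(\xi)$ for $\xi\in V$.

*Step 1: $P$ vanishes on every $\mathcal N_\xi$.* Suppose that $v\in\mathcal N_\xi$ and $P(v)\ne0$. Take
$$
\chi_\lambda=\varepsilon(1+v\cdot x)\cos(\lambda\xi\cdot x).
$$
By Leibniz's rule and homogeneity,
$$
P(\partial)\{(1+v\cdot x)e^{i\lambda\xi\cdot x}\}=\{(1+v\cdot x)P(i\lambda\xi)+P'(i\lambda\xi)v\}e^{i\lambda\xi\cdot x}=0 .
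$$
By (9), $\bar\chi=\log I_0\{\varepsilon(1+v\cdot x)\}$, so
$$
\{P(\partial)\bar\chi\}(0)=\varepsilon^k(\log I_0)^{(k)}(\varepsilon)\,P(v).
$$
The analytic function $\log I_0$ is even and nonconstant, and $0\le\log I_0(\varepsilon)\le|\varepsilon|$ on $\mathbb R$. It is therefore not a polynomial, and its $k$-th derivative has isolated zeros. So (10) holds for all small $\varepsilon>0$, a contradiction.

*Step 2: the subspaces $\mathcal N_\xi$ partition $V$.* Euler's identity gives $\xi\in\mathcal N_\xi$. If $P$ vanishes on a subspace containing $\xi$, differentiation shows that the subspace lies in $\mathcal N_\xi$. Let $0\ne\xi'\in\mathcal N_\xi$. By Step 1, $\xi'\in V$ and $\mathcal N_\xi\subset\mathcal N_{\xi'}$. In particular $\xi\in\mathcal N_{\xi'}$, and the reverse inclusion follows in the same way. So the distinct subspaces $\mathcal N_\xi$ meet pairwise only at zero, and their union is $V\cup\{0\}$.

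*Step 3: their sum is direct.* Otherwise there is a relation $\xi_1+\dots+\xi_K=0$ among nonzero vectors from distinct subspaces. Take $K$ minimal. Every linear relation among these vectors is then a multiple of this one, since a second relation could be used to eliminate a vector.

The polynomial $P$ does not vanish identically on the span of $\xi_1$ and $\xi_2$, for otherwise $\xi_2\in\mathcal N_{\xi_1}$. Choose $v=c_1\xi_1+c_2\xi_2$ with $P(v)\ne0$. For a constant $\tau$ to be chosen, put
$$
\chi_\lambda=\varepsilon\cos\{\tau+(\lambda+c_1)\xi_1\cdot x\}+\varepsilon\cos\{(\lambda+c_2)\xi_2\cdot x\}+\varepsilon\sum_{j=3}^K\cos(\lambda\xi_j\cdot x).
$$
Each summand is annihilated by $P(\partial)$. Only the indices $(\ell,\dots,\ell)$ survive in (9), so
$$
\bar\chi=G_\varepsilon(\tau+v\cdot x),\qquad G_\varepsilon(\tau)=\log\sum_{\ell\in\mathbb Z}I_\ell(\varepsilon)^Ke^{i\ell\tau}.
$$
As $\varepsilon\to0$, $G_\varepsilon$ tends to zero uniformly with all its derivatives. For $\varepsilon>0$ it is periodic and nonconstant, because $I_1(\varepsilon)>0$. We can thus choose $\tau$ with $G_\varepsilon^{(k)}(\tau)\ne0$. Then $\{P(\partial)\bar\chi\}(0)=G^{(k)}_\varepsilon(\tau)P(v)\ne0$, so (10) holds, again a contradiction.

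The distinct $\mathcal N_\xi$ thus have a direct sum, and there are at most $d$ of them. They are the subspaces required by Definition 2. □

**Proof of Theorem 1.** If none of (a)–(c) holds, then Lemmas 9 and 10 show that some chart has an unstable set. Part (ii) follows from Lemma 8.

For part (i), let $h\asymp n^{-1/(2s+2k+d)}$, so that $h^{-k}N^{-1/2}\asymp h^s$. In case (a), $\hat\theta$ is unbiased for $\theta_h$ and has standard deviation $O(h^{-k}N^{-1/2})$. In cases (b) and (c), Lemmas 5 and 6 give $\mathbb E\,|\hat\theta-\theta_h|\mathbb 1_{\mathcal E}\le Ch^{-k}N^{-1/2}$. Since $|\hat\theta|\le Ch^{-k}$ always, the complement of $\mathcal E$ contributes at most the same order. With (1), the risk is $O(h^s)$.

For the matching lower bound, take a chart and a constant $\gamma\in\mathcal G$. Let $\Theta$ be smooth and compactly supported with $\{P(\partial)\Theta\}(0)\ne0$, and put $\gamma'=\gamma+\delta h^{s+k}\Theta(x/h)\mathrm e_1$. For a small fixed $\delta>0$, we have $\gamma'\in\mathcal O_0$, and the two targets differ by a nonzero multiple of $h^s$. The $\chi^2$ divergence of $f_{\gamma'}$ from $f_\gamma$ is $O(h^{2s+2k+d})=O(1/n)$. The Kullback–Leibler divergence between the two sample distributions is therefore bounded. The larger error probability of any test between them is then bounded away from zero (Tsybakov, 2009, Theorem 2.2), so the minimax risk is at least a positive multiple of $h^s$. □
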